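# Iterative regularization with a convex penalty term—a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence and regularization theorems of Boţ and Hein for a Landweber-type iteration stopped by the discrepancy principle. The equation is linear, the solution space is a reflexive Banach space, and the penalty is proper, lower semicontinuous, $s$-convex and finite at some solution. A single error estimate, obtained by summing logarithms, treats exact and noisy data together and identifies the limit. No Cauchy sequence argument and no stability analysis of the iterates are needed. The proof requires neither smoothness of the data space nor interior points of the domain of the penalty. It also covers the accelerated method of Boţ and Hein, whose regularization property they left open.

## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a nonzero continuous linear operator between real Banach spaces, with $\mathcal X$ reflexive. We wish to solve

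$$Ax=y \tag{1}$$

from data $y^\delta$ satisfying $\|y^\delta-y\|\le\delta$, where $\delta\ge0$. For a proper, lower semicontinuous and $s$-convex penalty $P$ which is finite at some solution of (1), Boţ and Hein [1] study the iteration

$$x_n:=\nabla P^*(x_n^*),\qquad r_n:=Ax_n-y^\delta,\qquad x_{n+1}^*:=x_n^*-\mu_nA^\star J_p(r_n). \tag{2}$$

It is stopped as soon as $\|r_n\|\le\tau\delta$, for a fixed $\tau>1$. The notation is as follows.

- $P^*$ is the conjugate of $P$, and $A^\star$ is the adjoint of $A$.
- For $1<p<\infty$, $J_p(r)\in\mathcal Y^*$ is any functional with $\|J_p(r)\|=\|r\|^{p-1}$ and $\langle J_p(r),r\rangle=\|r\|^p$. It exists by the Hahn–Banach theorem and is unique if $\mathcal Y$ is smooth.
- $\mu_n$ is the step size, specified in section 4. The dependence of the iterates on the data is suppressed.

The main result of [1] is that (2) is a regularization method. For exact data the iterates converge to a solution (theorem 5.1 there). This solution minimizes the Bregman distance from $x_0$ (theorem 5.2), and the stopped iterates for noisy data tend to it as $\delta\to0$ (theorem 5.3). The last two statements assume that the limit is interior to $\operatorname{dom}P$, and the last one also assumes that $\mathcal Y$ is uniformly smooth.

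The established proof goes back to Hanke, Neubauer and Scherzer [4] and was carried over to Banach spaces in [11, 5]. Jin and Wang [8] removed the interiority condition, in a framework that includes nonlinear systems; see also [7, theorem 3.1]. After a descent inequality, this proof has four stages:

1. The exact-data iterates are shown to form a Cauchy sequence, using a subsequence of record-low residuals.
2. The limit is identified.
3. Each iterate is shown to depend continuously on the data.
4. This continuity is combined with monotonicity to treat the stopped iterates.

Real and Jin [10] have studied the discrepancy principle without reflexivity of the data space. We therefore claim no priority for weakening the assumptions. Our contribution is the proof, which replaces all four stages by one estimate, theorem 5.1 below.

The closest argument known to us is that of Jin and Wang [9] for a continuous-time version of (2), which builds on [6]. They also work directly with noisy data, and they bound the error through the product of a multiplier norm and the residual. We use the same product. To control it, they assume that $\mathcal Y$ is a Hilbert space, prove that the residual is monotone and derive an energy estimate. We control it by the descent inequality alone. That inequality is taken from [1, 5]. Lemma 3.2 is an approximate variational inequality of the kind introduced in [3] and shown to be generally available in [2]. Both are proved here in full. The logarithmic sum is the device behind the classical Abel–Dini theorem on series.

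Section 2 explains the idea, and sections 3 and 4 supply the preliminary inequalities and the algorithm. Section 5 contains the convergence proof. Section 6 treats the accelerated method, and section 7 the $L^1$ and TV penalties.

## 2. Motivation—the size of the multiplier

The dual iterates have the form

$$x_n^*=x_0^*+A^\star\lambda_n,\qquad \lambda_n:=-\sum_{k<n}\mu_kJ_p(r_k). \tag{3}$$

Up to an arbitrarily small constant, the Bregman error turns out to be at most $t_n\|Ax_n-y\|$, where $t_n$ is a constant plus the length of the path $\lambda_0,\dots,\lambda_n$. Ill-posedness allows $t_n$ to grow without bound.

However, as long as the error is large, the same estimate forces the residual to be at least of order $1/t_n$. Each step lowers the error by a multiple of $(t_{n+1}-t_n)\|r_n\|$, and hence by a multiple of $\log(t_{n+1}/t_n)$. Since the total decrease is finite, $t_n$ stays bounded as long as the error is large, with a bound independent of the data. A small residual therefore implies a small error. Section 5 makes this precise.

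## 3. Tools from convex analysis

The following assumptions hold throughout.

**(A1)** $\mathcal X$ is a reflexive Banach space and $\mathcal Y$ is any Banach space.

**(A2)** $P:\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $s$-convex for some $2\le s<\infty$. That is, for some $G_s>0$,

$$P((1-\theta)x+\theta z)+\theta(1-\theta)\frac{G_s}{s}\|z-x\|^s\le(1-\theta)P(x)+\theta P(z)$$

for all $x,z\in\mathcal X$ and $\theta\in(0,1)$.

**(A3)** Equation (1) has a solution in $\operatorname{dom}P$.

Put $s^*:=s/(s-1)$. We use the textbook facts that make (2) meaningful [12, theorems 2.4.2 and 2.4.4, corollary 3.5.11]: the conjugate $P^*(x^*):=\sup_z\{\langle x^*,z\rangle-P(z)\}$ is finite and Fréchet differentiable on $\mathcal X^*$, and

$$x=\nabla P^*(x^*)\iff x^*\in\partial P(x)\iff P(x)+P^*(x^*)=\langle x^*,x\rangle .$$

For such a pair, the Bregman distance is

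$$\Delta_{x^*}(z,x):=P(z)-P(x)-\langle x^*,z-x\rangle=P(z)+P^*(x^*)-\langle x^*,z\rangle. \tag{4}$$

**Lemma 3.1.** *If $x=\nabla P^*(x^*)$, then for all $z\in\mathcal X$ and $h\in\mathcal X^*$,*

$$\Delta_{x^*}(z,x)\ge\frac{G_s}{s}\|z-x\|^s, \tag{5}$$

$$P^*(x^*+h)\le P^*(x^*)+\langle h,x\rangle+\frac{G_s^{1-s^*}}{s^*}\|h\|^{s^*}. \tag{6}$$

**Proof.** Insert $P((1-\theta)x+\theta z)\ge P(x)+\theta\langle x^*,z-x\rangle$ into (A2), divide by $\theta$ and let $\theta\to0$. This gives (5). By (4) and (5),

$$\langle x^*+h,z\rangle-P(z)\le P^*(x^*)+\langle h,x\rangle+\|h\|\,\|z-x\|-\frac{G_s}{s}\|z-x\|^s .$$

Maximizing the right-hand side over the value of $\|z-x\|$ gives (6). □

Fix $x_0^*\in\mathcal X^*$ independently of the data, and set $x_0:=\nabla P^*(x_0^*)$ and $Q(x):=\Delta_{x_0^*}(x,x_0)\ge0$.

**Lemma 3.2.** *The functional $Q$ has a unique minimizer $\bar x$ among the solutions of (1). For every $\varepsilon>0$ there is $K>0$ such that*

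$$Q(\bar x)\le Q(x)+K\|Ax-y\|+\varepsilon\qquad\text{for all }x\in\mathcal X. \tag{7}$$

**Proof.** The numbers $m_j:=\inf_x\{Q(x)+j\|Ax-y\|\}$, $j\ge1$, are nondecreasing. Their limit $m$ satisfies $m\le Q(z)$ for every solution $z$, so it is finite by (A3). Choose $z_j$ with $Q(z_j)+j\|Az_j-y\|\le m+1/j$. Then $Az_j\to y$, and $\{z_j\}$ is bounded by (5).

A subsequence converges weakly to a solution $\bar x$, and $Q(\bar x)\le m$ by weak lower semicontinuity. Thus $\bar x$ is a minimizer and $Q(\bar x)=m$. It is unique by strict convexity. For (7), take $K:=j$ with $m_j\ge m-\varepsilon$. □

## 4. The algorithm and its descent property

The following is algorithm 4.1 of [1].

**Algorithm 4.1.**

**(S0)** Fix $\tau>1$ and $\bar\mu\in(0,\infty]$. Start from $x_0^*$ and $x_0$, with $n:=0$.

**(S1)** Put $r_n:=Ax_n-y^\delta$. Stop if $\|r_n\|\le\tau\delta$.

**(S2)** Compute $\phi_n^*:=A^\star J_p(r_n)$, $C_n:=\|r_n\|^{p-1}(\|r_n\|-\delta)$ and

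$$\mu_n:=\min\left\{\frac{G_sC_n^{s-1}}{\|\phi_n^*\|^s},\ \bar\mu\|r_n\|^{s-p}\right\}.$$

**(S3)** Put $x_{n+1}^*:=x_n^*-\mu_n\phi_n^*$ and $x_{n+1}:=\nabla P^*(x_{n+1}^*)$. Increase $n$ by one and return to (S1).

Let $N=N(\delta,y^\delta)$ be the stopping index, with $N=\infty$ if the algorithm does not stop. We write

$$\Delta_n:=\Delta_{x_n^*}(\bar x,x_n),\qquad c:=\frac{1-\tau^{-1}}{s},\qquad \kappa:=\min\left\{\frac{(1-\tau^{-1})^{s-1}G_s}{\|A\|^s},\ \bar\mu\right\}.$$

Note that $c$, $\kappa$ and $\Delta_0=Q(\bar x)$ do not depend on $\delta$ or $y^\delta$.

**Lemma 4.1.** *For $0\le n<N$, step (S2) is well defined and*

$$\Delta_n-\Delta_{n+1}\ge c\,\mu_n\|r_n\|^p, \tag{8}$$

$$\Delta_n-\Delta_{n+1}\ge c\,\kappa\|r_n\|^s. \tag{9}$$

**Proof.** Since $\|r_n\|>\tau\delta$, we have

$$\langle\phi_n^*,x_n-\bar x\rangle=\langle J_p(r_n),r_n+y^\delta-y\rangle\ge C_n\ge(1-\tau^{-1})\|r_n\|^p>0 .$$

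In particular $\phi_n^*\ne0$. Together with (4), this also shows that, for any step size $\mu_n\ge0$,

$$\Delta_{n+1}-\Delta_n\le F_n(\mu_n),\qquad F_n(\mu):=P^*(x_n^*-\mu\phi_n^*)-P^*(x_n^*)+\mu\langle\phi_n^*,x_n\rangle-\mu C_n. \tag{10}$$

The step size in (S2) satisfies $\mu_n\|\phi_n^*\|^s/G_s\le C_n^{s-1}$. It also satisfies $\mu_n\ge\kappa\|r_n\|^{s-p}$, because $\|\phi_n^*\|\le\|A\|\,\|r_n\|^{p-1}$. Hence (6) gives

$$F_n(\mu_n)\le\frac{\mu_n}{s^*}\left(\frac{\mu_n\|\phi_n^*\|^s}{G_s}\right)^{\frac1{s-1}}-\mu_nC_n\le-\frac{\mu_nC_n}{s}\le-c\,\mu_n\|r_n\|^p\le-c\,\kappa\|r_n\|^s. \tag{11}$$

Both claims follow from (10) and (11). □

## 5. Convergence and regularization

**Theorem 5.1.** *Assume (A1)–(A3). Let $\varepsilon>0$ and let $K$ be as in (7). For all $\delta\ge0$, all $y^\delta$ with $\|y^\delta-y\|\le\delta$ and all integers $0\le n\le N$, algorithm 4.1 satisfies*

$$\Delta_n\le2\varepsilon+K\exp\left(\frac{2\Delta_0}{c\,\varepsilon}\right)\|Ax_n-y\|. \tag{12}$$

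**Proof.** For $k\le n$ put $t_k:=K+\sum_{j<k}\mu_j\|r_j\|^{p-1}$, so that $K+\|\lambda_k\|\le t_k$. By (3), (4) and (7),

$$\Delta_k=Q(\bar x)-Q(x_k)+\langle\lambda_k,Ax_k-y\rangle\le\varepsilon+t_k\|Ax_k-y\|. \tag{13}$$

We may assume that $\Delta_n>2\varepsilon$. For $k<n$ we then have $\Delta_k>2\varepsilon$ by (8), and $\|Ax_k-y\|\le\|r_k\|+\delta\le2\|r_k\|$. So (13) gives $1/t_k\le2\|r_k\|/\varepsilon$. Using $\log u\le u-1$ and then (8), we obtain

$$\log\frac{t_n}{K}\le\sum_{k<n}\frac{t_{k+1}-t_k}{t_k}\le\frac2\varepsilon\sum_{k<n}\mu_k\|r_k\|^p\le\frac{2\Delta_0}{c\,\varepsilon}.$$

Insert this bound for $t_n$ into (13) with $k=n$. □

The main theorem follows at once.

**Theorem 5.2.** *Assume (A1)–(A3), and let $\bar x$ be the solution of (1) that minimizes $\Delta_{x_0^*}(\cdot,x_0)$.*

*(i) For $\delta=0$, either algorithm 4.1 stops with $x_N=\bar x$, or $\Delta_n\to0$ and $\|x_n-\bar x\|\to0$ as $n\to\infty$.*

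*(ii) For $\delta>0$, it stops with $N\le\Delta_0/(c\kappa\tau^s\delta^s)$. As $\delta\to0$, we have $\Delta_N\to0$ and $\|x_N-\bar x\|\to0$, uniformly over all $y^\delta$ with $\|y^\delta-y\|\le\delta$.*

**Proof.** Summing (9) gives $c\kappa\sum_{n<N}\|r_n\|^s\le\Delta_0$.

For $\delta=0$, it follows that either $Ax_N=y$ with $N$ finite, or $Ax_n\to y$. For $\delta>0$, each term of the sum exceeds $(\tau\delta)^s$, which gives the bound on $N$. Moreover, $\|Ax_N-y\|\le(\tau+1)\delta$.

In each case the last term of (12) vanishes or tends to zero, and its coefficient is independent of the data. Since $\varepsilon$ is arbitrary, the assertions on the Bregman distance follow. Those on the norm follow from (5). □

**Remark 5.1.** Theorem 5.2 contains theorems 5.1, 5.2(ii) and 5.3 of [1], without their smoothness and interiority assumptions. Lemma 3.2 gives the existence and uniqueness stated in theorem 5.2(i) there.

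The only remaining assertion of that theorem is an optimality condition, which our proof does not need: if some solution lies in $\operatorname{int}(\operatorname{dom}P)$, then $x_0^*\in\partial P(\bar x)+\mathcal N(A)^\perp$. It follows from the Moreau–Rockafellar rule, which states that $\partial(f+g)=\partial f+\partial g$ for proper convex $f,g$ when $f$ is continuous at a point of $\operatorname{dom}f\cap\operatorname{dom}g$ [12, theorem 2.8.7]. Take $f=Q$, which is continuous on $\operatorname{int}(\operatorname{dom}P)$, and let $g$ be the indicator function of $\bar x+\mathcal N(A)$. Then

$$0\in\partial(f+g)(\bar x)=\partial P(\bar x)-x_0^*+\mathcal N(A)^\perp .$$

## 6. On the accelerated method

**Algorithm 6.1.** Let $\bar\mu<\infty$. Proceed as in algorithm 4.1, but take for $\mu_n$ any minimizer of the continuous convex function $F_n$ from (10) on the interval $[0,\bar\mu\|r_n\|^{s-p}]$.

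Choosing the largest minimizer gives algorithm 6.1 of [1]. Its regularization property was left open there, because the step size was not known to depend continuously on the data. Our proof does not use such continuity.

**Theorem 6.1.** *Assume (A1)–(A3) and $\bar\mu<\infty$. Then both conclusions of theorem 5.2 hold for algorithm 6.1.*

**Proof.** Let $\tilde\mu_n$ be the step size that (S2) would give at the current iterate. It lies in the search interval. Hence (10), (11) and $\mu_n\le\bar\mu\|r_n\|^{s-p}$ yield

$$\Delta_n-\Delta_{n+1}\ge-F_n(\mu_n)\ge-F_n(\tilde\mu_n)\ge c\kappa\|r_n\|^s\ge\frac{c\kappa}{\bar\mu}\,\mu_n\|r_n\|^p .$$

Thus (9) holds, and (8) holds with $c\kappa/\bar\mu$ in place of $c$. Apart from $\mu_n\ge0$, these are the only properties of the step sizes used in section 5. □

## 7. Applications

Let $\mathcal X=L^2(\Omega)$ for a bounded domain $\Omega\subset\mathbb R^d$, and let $\beta>0$. The two penalties considered in [1] are

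$$P(x)=\|x\|_{L^1}+\frac1{2\beta}\|x\|_{L^2}^2\qquad\text{and}\qquad P(x)=TV(x)+\frac1{2\beta}\|x\|_{L^2}^2 .$$

Both satisfy (A2) with $s=2$ and $G_2=1/\beta$. For $x_0^*=0$ we have $x_0=0$ and $Q=P$. Under (A3), both algorithms therefore converge, in the sense of theorem 5.2, to the solution with the smallest penalty.

The domain of the TV penalty has empty interior, so this case lies outside theorem 5.3 of [1]; for uniformly smooth $\mathcal Y$ it is treated in [8]. Here one may also take $\mathcal Y=L^1(\Omega)$ with the discontinuous selection $J_2(r)=\|r\|_{L^1}\operatorname{sign}r$.

## 8. Summary

For linear equations under (A1)–(A3), the descent inequality bounds the multiplier as long as the error stays above a given tolerance. The resulting estimate (12) gives convergence for exact data, the identity of the limit and the regularization property, for both step-size rules of [1].
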